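# Output-sensitive learning of any semantics, with a SETH-optimal exponent for every fixed domain size

Claude

*Autonomous unpublished manuscript*

**Abstract** Ribeiro, Folschette, Magnin and Inoue showed that every set of transitions of a discrete memory-less system is reproduced by an optimal logic program with constraints. Their algorithms GULA and Synchronizer can take exponential time even when this program is small. We determine the cost of computing their outputs in terms of the number $Q$ of rules and constraints. For every fixed bound $d\ge2$ on the domain sizes, time $Q^d$ times a polynomial in the input size suffices. Under the Strong Exponential Time Hypothesis (SETH), the exponent $d$ cannot be lowered. For unbounded domains, time $N^{O(\sqrt{\log N/\log\log N})}$ suffices, where $N$ is the size of input plus output. Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor. The same quasi-polynomial bound holds when only the constraints that block a transition allowed by the rules are output. Under ETH, this last task has no output-polynomial algorithm, even for Boolean variables. Finally, a subprogram that reproduces the transitions exactly is found in polynomial time.

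**Keywords** inductive logic programming · dynamical semantics · prime implicants · enumeration · fine-grained complexity

## 1 Introduction

A logical model of a dynamical system, such as a gene regulatory network, consists of local rules and of a semantics that says how the rules are applied. The semantics is often unknown, so a learning method should not depend on it.

Learning from interpretation transition (LFIT) [9] builds logic programs from observed transitions. Ribeiro, Folschette, Magnin and Inoue [14] extended it to arbitrary memory-less semantics. From a set $T$ of transitions, their algorithm **GULA** computes the optimal program $P_{\mathcal O}(T)$. Their **Synchronizer** adds a set $C'_{\mathcal O}(T)$ of optimal constraints, and the result reproduces $T$ exactly [14, Theorems 6, 8 and 9]. With $m$ variables of at most $d$ values each, the time bound contains the factor $d^{2m}$, whatever the size of the result [14, Theorem 10].

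In this paper, we strengthen this learning theorem by tying the running time to the size of the learned program. Let $L$ be the input size, $Q$ the number of rules and constraints to output, and $N=L+Q$. Put $\lambda(N)=\sqrt{\log N/\log\log N}$. We also consider the set $U(T)\subseteq C'_{\mathcal O}(T)$ of *useful* constraints, those that block a transition allowed by the rules. The results are as follows.

| Output | Domains | Time achieved | Time excluded |
|---|---|---|---|
| $P_{\mathcal O}$ or $P_{\mathcal O}\cup C'_{\mathcal O}$ | fixed $d\ge2$ | $L^{O(1)}Q^{d}$ | $L^{O(1)}Q^{d-\varepsilon}$, under SETH |
| $P_{\mathcal O}$, $P_{\mathcal O}\cup C'_{\mathcal O}$ or $P_{\mathcal O}\cup U$ | unbounded | $N^{O(\lambda(N))}$ | $N^{o(\lambda(N))}$, under ETH |
| $P_{\mathcal O}\cup U$ | Boolean | $N^{O(\lambda(N))}$ | $N^{O(1)}$, under ETH |
| a subset of $P_{\mathcal O}\cup U$ reproducing $T$ | unbounded | $L^{O(1)}$ | |

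The first line is the main result. Its algorithm adapts the classical consensus method, and most of the work goes into the matching lower bound. The quasi-polynomial bounds rely on recent results on hypergraph dualization [5, 11].

Section 2 recalls the formalism. Section 3 gives the basic algorithm, and Section 4 applies it to rules and constraints. Section 5 presents the lower bounds. Section 6 discusses related work and Section 7 concludes. The proofs are in the appendices.

## 2 Logical Modeling of Transitions

This section recalls the objects of [14] and expresses them through a single combinatorial notion.

### 2.1 Programs and Constraints

Each variable $x$ has a domain $\mathsf{dom}(x)$ of at least $2$ and at most $d$ values. An *atom* is written $x^c$, with $c\in\mathsf{dom}(x)$. A *pattern* is a set of atoms with at most one atom per variable. A *state* over a set of variables is a pattern with exactly one atom for each of them.

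The variables are split into two nonempty sets, the features $\mathcal F$ and the targets $\mathcal T$, with sets of states $\mathcal S^{\mathcal F}$ and $\mathcal S^{\mathcal T}$. The input is a nonempty set $T\subseteq\mathcal S^{\mathcal F}\times\mathcal S^{\mathcal T}$ of transitions, and $\mathrm{first}(T)$ is the set of their initial states. We call $T$ *total* if $\mathrm{first}(T)=\mathcal S^{\mathcal F}$. We write
$$m=|\mathcal F|+|\mathcal T|,\qquad t=|T|,\qquad L=dmt .$$

A *rule* $a\leftarrow B$ has a target atom $a$ as head and a pattern $B$ on $\mathcal F$ as body. A *constraint* is identified with a pattern on $\mathcal F\cup\mathcal T$. For a program $P$ made of rules and constraints, $\mathsf{Ccl}(s,P)$ is the set of heads of the rules whose body is contained in $s$. The program *reproduces* $T$ if $T$ is the set of pairs $(s,s')$ such that $s'\subseteq\mathsf{Ccl}(s,P)$ and $s\cup s'$ contains no constraint of $P$. This is the synchronous constrained semantics of [14].

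Definition 1 restates Definitions 9, 24 and 25 of [14] and adds the useful constraints.

**Definition 1 (Optimal and useful sets)** A rule $a\leftarrow B$ is *consistent* if every $s\in\mathrm{first}(T)$ containing $B$ has a successor containing $a$. A constraint is *consistent* if it is contained in $s\cup s'$ for no $(s,s')\in T$.

- $P_{\mathcal O}(T)$ is the set of consistent rules whose body is inclusion-minimal for their head.
- $C_{\mathcal O}(T)$ is the set of inclusion-minimal consistent constraints.
- $C'_{\mathcal O}(T)$ is the set of $C\in C_{\mathcal O}(T)$ such that every target atom $a\in C$ has a rule $a\leftarrow B$ in $P_{\mathcal O}(T)$ for which $B\cup C$ is a pattern.
- $U(T)$ is the set of $C\in C_{\mathcal O}(T)$ contained in $s\cup s'$ for some $(s,s')\in\mathcal S^{\mathcal F}\times\mathcal S^{\mathcal T}$ with $s'\subseteq\mathsf{Ccl}(s,P_{\mathcal O}(T))$.

**Definition 2 (Learning tasks)** Task **R** is to compute $P_{\mathcal O}(T)$, task **S** is to compute $P_{\mathcal O}(T)\cup C'_{\mathcal O}(T)$, and task **U** is to compute $P_{\mathcal O}(T)\cup U(T)$. In each task, $Q$ is the cardinality of the output of that task, and $N=L+Q$.

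Thus GULA solves **R** and the Synchronizer solves **S**.

### 2.2 Absent Patterns

Proposition 1 shows that optimal rules and optimal constraints are both instances of Definition 3.

**Definition 3 (Absent pattern)** Let $E$ be a set of states over the same variables. A pattern is *present* in $E$ if some state of $E$ contains it, and *absent* otherwise. The set of inclusion-minimal absent patterns is denoted $\mathrm{Min}(E)$.

For a target atom $a$, let $Neg_a$ be the set of states of $\mathrm{first}(T)$ that have no successor containing $a$. Put $K(s)=\{a\mid s\notin Neg_a\}$ and $\hat T=\{s\cup s'\mid(s,s')\in T\}$.

**Proposition 1 (Optimality and absence)** *We have $P_{\mathcal O}(T)=\{a\leftarrow B\mid B\in\mathrm{Min}(Neg_a)\}$ and $C_{\mathcal O}(T)=\mathrm{Min}(\hat T)$. Moreover, $\mathsf{Ccl}(s,P_{\mathcal O}(T))=K(s)$ for all $s\in\mathcal S^{\mathcal F}$.*

*Example 1* Take $k$ pairs of Boolean variables. Let $e_i$ have value $0$ exactly on the $i$-th pair, and let $E$ consist of $e_1,\dots,e_k$ and the all-one state. A minimal absent pattern has either two different values in one pair, or two zeros in different pairs. Hence $|\mathrm{Min}(E)|=2k^2$.

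GULA processes negative examples in lexicographic order [14, Algorithm 3], so it treats the all-one state last. Just before that step, it stores the $2^k$ bodies that choose one atom of value $1$ in each pair. Its running time is therefore not polynomial in $N$.

## 3 Learning by Saturation

This section gives an algorithm for $\mathrm{Min}(E)$ in which every stored solution belongs to the output. Let the variables of $E$, at most $m$ in number, be ordered as $x_1,x_2,\dots$

### 3.1 Learning operations

Definition 4 introduces the three operations that the algorithm uses.

**Definition 4 (Frontier, shrinking and resolvent)**

- The *frontier* $\mathrm{Fr}(E)$ is the set of absent patterns that assign exactly $x_1,\dots,x_i$, for some $i$, and become present when the atom of $x_i$ is deleted. We put $\mathrm{Fr}(\emptyset)=\{\emptyset\}$.
- For an absent pattern $B$, $\mathsf{shrink}(B)$ is obtained by scanning the atoms of $B$ once and deleting each atom whose deletion leaves the pattern absent.
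- An *$x$-tuple* is a family $(B_c)_{c\in\mathsf{dom}(x)}$ of patterns with $x^c\in B_c$. Its *resolvent* is $\bigcup_c(B_c\setminus\{x^c\})$.

Every state outside $E$ contains a frontier pattern, namely its shortest absent prefix. If $E\neq\emptyset$, then $|\mathrm{Fr}(E)|\le dm|E|$.

### 3.2 Algorithm

Algorithm 1 first covers the states outside $E$ and then closes this cover under resolvents. Theorem 1 gives its properties.

**Algorithm 1 Saturate**

- **INPUT:** a set of states $E$.
- Phase 1: $\Pi:=\{\mathsf{shrink}(B)\mid B\in\mathrm{Fr}(E)\}$.
- Phase 2: while some variable $x$ has an untreated $x$-tuple of members of $\Pi$:
  - Compute the resolvent $R$ of this tuple.
  - If $R$ is a pattern, add $\mathsf{shrink}(R)$ to $\Pi$.
- **OUTPUT:** $\Pi$.

**Theorem 1 (Saturate correctness and complexity)** *Algorithm 1 outputs $\mathrm{Min}(E)$. For $E\ne\emptyset$, Phase 1 takes time $O(dm^2|E|^2)$ and Phase 2 takes time $O(dm^2|E|\cdot|\mathrm{Min}(E)|^d)$.*

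## 4 Learning From Any Set of Transitions

### 4.1 Constraints

Computing $C_{\mathcal O}(T)$ and then filtering it is efficient only if few constraints are discarded. Proposition 2 shows that this is the case for task **S**. For task **U** it is not, as Example 2 shows, and the proposition provides a decomposition instead.

**Proposition 2 (The two filters)**

1. *Every member of $C_{\mathcal O}(T)\setminus C'_{\mathcal O}(T)$ has exactly one target atom, and there are at most $L^2$ such members. Whether a member of $C_{\mathcal O}(T)$ lies in $C'_{\mathcal O}(T)$ can be decided in time $L^{O(1)}$.*
2. *We have $U(T)\subseteq C'_{\mathcal O}(T)$. In time $L^{O(1)}$, one can compute at most $2L$ sets of atoms such that a member of $C_{\mathcal O}(T)$ is useful if and only if one of these sets contains it.*

*Example 2* Let $k=2^\ell\ge2$. Take $\ell$ Boolean features, and let the $i$-th feature state have the state $e_i$ of Example 1 as its only successor. The optimal program has $2k(\ell+1)$ rules and allows no other transition, so $U(T)=\emptyset$. However, the $2^k$ patterns that choose one atom of value $1$ in each pair are optimal constraints. By Proposition 2, they all belong to $C'_{\mathcal O}(T)$.

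### 4.2 Algorithm

To solve task **S**, we apply Algorithm 1 to each $Neg_a$ and to $\hat T$, and filter the constraints. Stopping after Phase 1 already gives an exact model. For large domains, and for task **U**, Algorithm 1 is replaced by hypergraph dualization. Theorem 2 collects the resulting bounds.

**Theorem 2 (Output-sensitive learning of any semantics)** *Let $T$ be any nonempty set of transitions.*

1. *A subset of $P_{\mathcal O}(T)\cup U(T)$ that reproduces $T$ and has at most $L$ constraints can be computed in time $L^{O(1)}$. The whole set $P_{\mathcal O}(T)\cup U(T)$ also reproduces $T$.*
2. *Task **R** can be solved in time $L^{O(1)}Q^d$, and task **S** in time $L^{O(1)}(Q+L^2)^d$. For fixed $d$, both bounds are $L^{O(1)}Q^d$.*
3. *For arbitrary domains, each of **R**, **S** and **U** can be solved in time $N^{O(\lambda(N))}$.*

Large outputs cause no loss compared with [14]. Testing all patterns, in parallel with the above, caps the time at $L^{O(1)}(d+1)^{|\mathcal F|}$ for **R** and at $L^{O(1)}(d+1)^m$ for **S** and **U**, and $d+1<d^2$.

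## 5 Optimality of the Bounds

All algorithms are deterministic, and $n$ denotes the number of variables of a formula. ETH states that, for some $\gamma>0$, 3-SAT cannot be solved in time $O(2^{\gamma n})$. SETH states that, for every $\varepsilon>0$, there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\varepsilon)n})$ [7, 8].

The aim is to turn a formula into sets of $2^{o(n)}$ states that have only about $2^{n/d}$ minimal absent patterns, apart from those that encode satisfying assignments.

### 5.1 Test Systems

Definition 5 describes a search problem in which any inconsistency is detected by all but a few tests. Definition 6 turns it into a set of states.

**Definition 5 (Test system)** Let $d,k\ge2$ and $M,w,q,r\ge1$ be integers. A *test system* consists of:

- $b=dMw$ disjoint nonempty *blocks* $V_1,\dots,V_b$ of size at most $q$, with union $V$;
- a family of *scopes*, each a nonempty set of at most $k$ blocks;
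- a set $J$ of $(d-1)M$ *tests*. Test $j$ gives a label $h_j(v)$ to each $v\in V$, and gives each scope a set of accepted tuples of labels.

A set $X\subseteq V$ *passes* test $j$ if two conditions hold. First, elements of $X$ in the same block have the same label. Second, for each scope all of whose blocks meet $X$, the resulting tuple of labels is accepted. A set is *good* if it passes all tests. We require:

- (G1) a good set has at most one element in each block;
- (G2) a set that is not good passes at most $r$ tests.

A *solution* is a good set that meets every block.

**Definition 6 (States of a test system)** Give each test a colour $c(j)\in\{1,\dots,d-1\}$, with $M$ tests of each colour. Partition the blocks into a set $I_0$ of $Mw$ blocks and sets $I_j$, $j\in J$, of $w$ blocks each. Let $\mathrm{cl}_j(X)$ be the set of elements that share both their block and their $j$-label with some element of $X$.

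Regard each $v\in V$ as a variable with domain $\{0,\dots,d-1\}$. Put $E=E_0\cup\bigcup_{j\in J}E_j$, where:

- $E_0$ has one state for each block of $I_0$, with value $1$ on that block and $0$ elsewhere;
- $E_j$ consists of the states $e_{j,X}$ with value $0$ on $\mathrm{cl}_j(X)$ and $c(j)$ elsewhere, for all $X$ that pass test $j$ and miss some block of $I_j$.

Write $X^0=\{v^0\mid v\in X\}$. The states fall into $d$ classes: $E_0$ and one class per colour. Each class checks that a fraction $1/d$ of the blocks is met. A nonzero atom excludes almost everything outside its colour class, while $X^0$ excludes almost everything outside $E_0$ when $X$ is not good. So only solutions have to deal with all $d$ classes. Lemma 1 makes this precise.

**Lemma 1 (Few patterns besides the solutions)** *Let $\mu=(d|V|+1)^k+q^w$ and $Q_0=2\mu^{M+r+1}$. Then $\mathrm{Min}(E)$ consists of the patterns $X^0$ for all solutions $X$, and of at most $Q_0$ other patterns.*

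Lemma 2 provides test systems for which $Q_0$ is essentially the $d$-th root of the number of assignments.

**Lemma 2 (From formulas to test systems)** *Fix $d,k\ge2$ and $\kappa\ge1$. From a $k$-CNF formula with $n$ variables and at most $\kappa n$ clauses, one can construct in time $2^{o(n)}$ a list of test systems together with their sets $E$. Each system has $Q_0\le2^{(1+o(1))n/d}$. The formula is satisfiable if and only if some system of the list has a solution.*

### 5.2 Lower Bounds

Theorem 3 states that the exponent in Theorem 2(2) is exact.

**Theorem 3 (The exponent is the domain size)** *Assume SETH, and fix $d\ge2$ and $\varepsilon>0$. None of **R**, **S** and **U** can be solved in time $L^{O(1)}Q^{d-\varepsilon}$ for domains of size at most $d$. This holds even for deterministic sets of transitions with a single Boolean target. For **S** and **U**, it also holds for total sets of transitions.*

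The hard instances of **R** cannot be total, since a total $T$ admits at most $t^2$ bodies. The case $d=2$ has a consequence outside LFIT.

**Corollary 1 (Prime implicants)** *Assume SETH and fix $\varepsilon>0$. The $Q$ prime implicants of a Boolean function, given by its false points or by a decision tree, cannot be listed in time $(Q+1)^{2-\varepsilon}$ times a polynomial in the input size. In particular, they cannot be listed with polynomial delay.*

Theorem 4 gives the consequences of the weaker hypothesis ETH. Its last point shows that Theorem 2(2) does not extend to task **U**.

**Theorem 4 (Lower bounds under ETH)** *Assume ETH.*

1. *There is $\delta>0$ such that, for every fixed $d\ge2$, none of the three tasks can be solved in time $O(N^{\delta d})$.*
2. *For unbounded domains, none of the three tasks can be solved in time $N^{o(\lambda(N))}$.*
3. *Task **U** cannot be solved in time $N^{O(1)}$, even if all variables are Boolean and $T$ is total.*

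## 6 Related Work

### 6.1 Learning Dynamics

Optimal programs, optimal constraints and the fact that they reproduce any $T$ are due to Ribeiro et al. [14]. The set $U(T)$ is the one they describe in words before their Definition 25, and to our recollection the journal version [15] takes it as the definition. They also announce PRIDE, which finds a sufficient subset of the optimal rules in polynomial time, and they report that learning constraints in this way stays exponential [14, Appendix F]. Theorem 2(1) removes that obstacle. Its technique, covering the missing states by prefixes and then minimizing, is that of Zanuttini and Hébrard [16] for Boolean relations.

### 6.2 Enumerating Minimal Patterns

For Boolean variables, $\mathrm{Min}(E)$ is the set of prime implicants of the function whose false points are $E$. Algorithm 1 is a multi-valued form of the consensus method of Blake and Quine; see [4]. De Colnet and Marquis [3] proved that prime implicants can be listed in incremental polynomial time from decision-DNNF circuits, which include decision trees. Output-polynomial time for Boolean task **R** thus follows from known results. Corollary 1 shows that, under SETH, their result cannot be improved to polynomial delay.

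Fredman and Khachiyan [6] gave a quasi-polynomial algorithm for hypergraph dualization. Elbassioni, Gajjala and Ray [5] reduced its exponent to $O(\lambda(N))$, matching the ETH lower bound of Kobayashi, Kurita and Wasa [11]. Theorems 2(3) and 4(2) use these two results as black boxes.

Mary [12] adapted the reduction of [11] to show that, under SETH, the output exponent is at least $h$ for hypergraphs with edges of size at most $2h$, where $h\ge2$. The blocks, the polynomial labels and the padding by label tuples in our construction come from [11], as presented in [12]. Those works only have to count transversals, which correspond here to patterns with the single value $0$. An optimal program also contains the patterns with all other values, and for fixed $d$ these change the complexity. The colour classes, the class $E_0$ and Lemma 1 are what control them.

In Lemma 2, clauses are checked with the Merlin–Arthur protocol of Aaronson and Wigderson [1]. Its use in reductions from SETH is due to Abboud, Rubinstein and Williams [2]; see also [13], and [10] for several parties. We know of no earlier determination of the exponent in Theorem 3, even for $d=2$.

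## 7 Conclusions

For every fixed domain size $d$, the outputs of GULA and of the Synchronizer can be computed in time polynomial in input and output. Under SETH, the best exponent of the output size is exactly $d$. The program with only useful constraints can be exponentially smaller. It can be computed in time quasi-polynomial in the input and its own size, but under ETH not in polynomial time.

Two questions remain open: the exact complexity of task **U** for fixed $d$, and the best exponent when $d$ grows slowly with the input. We have not evaluated the algorithms experimentally.

## A Appendix: proofs of Section 2

**Proof of Proposition 1 (Optimality and absence).** A rule $a\leftarrow B$ is consistent exactly when $B$ is absent from $Neg_a$. A constraint is consistent exactly when it is absent from $\hat T$. This gives the first two equalities. A state $s$ contains a member of $\mathrm{Min}(Neg_a)$ if and only if $s$ is itself absent, that is, $s\notin Neg_a$. This gives the third. □

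## B Appendix: proofs of Section 3

**Proof of Theorem 1 (Saturate correctness and complexity).**

*Soundness.* Subsets of present patterns are present, so $\mathsf{shrink}$ returns a minimal absent pattern. Let $R$ be the resolvent of an $x$-tuple $(B_c)$ of absent patterns. A state of $E$ containing $R$ would contain some atom $x^c$, and hence $B_c$. So $R$ is absent whenever it is a pattern, and $\Pi\subseteq\mathrm{Min}(E)$ throughout. In particular, the algorithm terminates.

*Completeness.* Suppose that at the end some absent pattern contains no member of $\Pi$, and let $W$ be a maximal one. By Phase 1, $W$ is not a state, so it leaves some variable $x$ unassigned. For each $c\in\mathsf{dom}(x)$, the absent pattern $W\cup\{x^c\}$ contains some $B_c\in\Pi$, and necessarily $x^c\in B_c$. The resolvent of $(B_c)$ is a subset of $W$, hence a pattern. Phase 2 has therefore put a subset of $W$ into $\Pi$, a contradiction. So every member of $\mathrm{Min}(E)$ contains a member of $\Pi$, and equals it by minimality.

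*Complexity.* To shrink $B$, maintain $|B\setminus e|$ for each $e\in E$. An atom $a$ can be deleted unless some $e$ has counter $1$ and $a\notin e$. This takes time $O(m|E|)$. The frontier is read from the prefix tree of $E$, which gives the bound for Phase 1.

In Phase 2, store $\Pi$ in a prefix tree and process its members through a queue. For each atom, keep the list of processed members that contain it. Each $x$-tuple is then generated once, when its last member is processed. There are at most $m|\mathrm{Min}(E)|^d$ tuples, and each costs $O(dm+m|E|)$. □

## C Appendix: proofs of Section 4

**Proof of Proposition 2 (The two filters).**

1. Let $C\in C_{\mathcal O}(T)$ have feature part $B$. A body forms a pattern with $C$ exactly when some feature state contains both the body and $B$. By Proposition 1, $C\notin C'_{\mathcal O}(T)$ if and only if there is a target atom $a\in C$ such that
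$$\text{every feature state containing }B\text{ lies in }Neg_a.\tag{1}$$
To test (1), count the states of $Neg_a$ that contain $B$, and compare with the product of the domain sizes of the unassigned features.

   If (1) holds, then $B\cup\{a\}$ is absent from $\hat T$, so $C=B\cup\{a\}$ by minimality. Moreover, $B$ is the intersection of two states that contain it and differ on every unassigned feature. Both lie in $\mathrm{first}(T)$. There are thus at most $t^2$ choices for $B$ and $dm$ choices for $a$.

2. If $C\subseteq s\cup s'$ with $s'\subseteq K(s)$, then $s$ refutes (1) for every target atom of $C$. Hence $U(T)\subseteq C'_{\mathcal O}(T)$.

   Take the sets $s\cup K(s)$ for $s\in\mathrm{first}(T)$. For each $B\in\mathrm{Fr}(\mathrm{first}(T))$, take also the set $W_B$ made of $B$ and of all atoms of the feature and target variables that $B$ leaves unassigned. These are at most $t+dmt\le2L$ sets.

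   Let $C\subseteq s\cup s'$ with $s'\subseteq K(s)$. If $s\in\mathrm{first}(T)$, then $C$ lies in a set of the first kind. Otherwise $s$ contains a frontier pattern $B$, and $C\subseteq W_B$.

   Conversely, each of the sets has an atom of every variable, so a pattern inside it extends to some $s\cup s'$ inside it. For the first kind, $s'\subseteq K(s)$ is immediate. For the second kind, $s\notin\mathrm{first}(T)$, so $K(s)$ contains all target atoms. □

For a hypergraph $\mathcal H$, let $\mathrm{Tr}(\mathcal H)$ be the family of its minimal transversals, that is, the minimal sets meeting all its edges. We use the following result.

**Fact 1** [5, Theorem 1.1]. *Let $\mathcal H$ and $\mathcal L$ be hypergraphs of total size $S$, in each of which no edge contains another. In time $S^{O(\lambda(S))}$ one can decide whether $\mathcal L=\mathrm{Tr}(\mathcal H)$. If not, one obtains a set that has exactly one of the two properties "meets every edge of $\mathcal H$" and "contains an edge of $\mathcal L$".*

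When $\mathcal L\subseteq\mathrm{Tr}(\mathcal H)$, the set obtained is a transversal containing no edge of $\mathcal L$, and minimizing it gives a new member of $\mathrm{Tr}(\mathcal H)$. So, after deleting the non-minimal edges of $\mathcal H$ and starting from $\mathcal L=\emptyset$, one computes $\mathrm{Tr}(\mathcal H)$ in time $S^{O(\lambda(S))}$, where $S$ is now the total size of $\mathcal H$ and $\mathrm{Tr}(\mathcal H)$.

**Proof of Theorem 2 (Output-sensitive learning of any semantics).**

1. Run Phase 1 on each $Neg_a$ to obtain rules $P_1\subseteq P_{\mathcal O}(T)$. Every state outside $Neg_a$ contains one of the bodies found, so $\mathsf{Ccl}(s,P_1)=K(s)$. Run Phase 1 on $\hat T$, and use Proposition 2(2) to keep the useful patterns found. They form a set $C_1$ with $|C_1|\le L$.

   If $(s,s')\in T$, then $s'\subseteq K(s)$ and $s\cup s'$ contains no consistent constraint. If $(s,s')\notin T$ and $s'\subseteq K(s)$, then $s\cup s'$ contains a pattern found in Phase 1, and this pattern is useful by definition. So $P_1\cup C_1$ reproduces $T$. The same argument applies to $P_{\mathcal O}(T)\cup U(T)$.

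2. Apply Theorem 1 to each $Neg_a$, and note that $\sum_a|\mathrm{Min}(Neg_a)|^d\le Q^d$. For task **S**, apply it also to $\hat T$ and filter the result. By Proposition 2(1), $|\mathrm{Min}(\hat T)|\le Q+L^2$.

3. Let $E$ be a set of states and $W$ a set of atoms, and put $\mathcal H=\{W\setminus e\mid e\in E\}$. Its transversals are the subsets of $W$ contained in no state of $E$. Any two atoms of the same variable in $W$ form a transversal. Therefore $\mathrm{Tr}(\mathcal H)$ consists of the members of $\mathrm{Min}(E)$ contained in $W$, and of at most $md^2$ such pairs.

   For **R** and **S**, take for $W$ all atoms of the variables of $E$, and proceed as in point 2 with Fact 1 in place of Theorem 1. For **U**, compute the rules in the same way. Then take $E=\hat T$ and let $W$ range over the sets of Proposition 2(2). Each call yields only useful constraints, apart from the pairs, and together the calls yield all of them. In every case there are $O(L)$ calls, each with $S=N^{O(1)}$. □

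## D Appendix: proofs of Section 5

**Proof of Lemma 1 (Few patterns besides the solutions).** Three properties follow directly from the definitions:

- A subset of a set that passes test $j$ also passes it.
- A set that fails test $j$ has a subset of size at most $k$ that fails it.
- If $X$ passes test $j$, then $\mathrm{cl}_j(X)$ passes it and meets the same blocks as $X$.

Consequently,
$$X^0\text{ is present in }E_j\iff X\text{ passes test }j\text{ and misses a block of }I_j.\tag{2}$$
Similarly, $X^0$ is present in $E_0$ if and only if $X$ misses a block of $I_0$.

*A single test.* We show that $|\mathrm{Min}(E_j)|\le\mu$ for $j\in J$. Let $D\in\mathrm{Min}(E_j)$ and $X=\{v\mid v^0\in D\}$.

- If $D$ has an atom with a value outside $\{0,c(j)\}$, this atom is absent by itself, so $|D|=1$.
- If $X$ fails test $j$, then $|D|\le k$ by (2) and minimality.
- If $X$ meets all blocks of $I_j$, then by (2) and minimality $D$ consists of one atom $v^0$ from each of these blocks. There are at most $q^w$ such patterns.
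- Otherwise $e_{j,X}\in E_j$. This state does not contain $D$, so $D$ has an atom $u^{c(j)}$ with $u\in\mathrm{cl}_j(X)$. Some $v\in X$ has the same block and $j$-label as $u$. These two variables have equal values in every state of $E_j$, so $D=\{v^0,u^{c(j)}\}$.

There are at most $(d|V|+1)^k$ patterns of size at most $k$, which proves the bound.

*A decomposition.* Let $D\in\mathrm{Min}(E)$ and $D'\subseteq D$. Suppose that all states of $E$ containing $D'$ lie in $A_1\cup\dots\cup A_h$, where each $A_i\subseteq E$. Since $D$ is absent from $A_i$, it contains some $D_i\in\mathrm{Min}(A_i)$. The union of $D'$ and the $D_i$ is absent from $E$, so
$$D=D'\cup D_1\cup\dots\cup D_h.\tag{3}$$

We now count the patterns $D\in\mathrm{Min}(E)$ in three cases.

*Case 1: $D$ has an atom $v^c$ with $c\ne0$.* This atom occurs only in the $M$ sets $E_j$ of colour $c$ and in at most one state of $E_0$. A single state has at most $d|V|$ minimal absent patterns. Applying (3) with $D'=\{v^c\}$ gives at most $(d|V|)^2\mu^M\le\mu^{M+1}$ patterns.

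*Case 2: $D=X^0$ and $X$ is not good.* Choose $Y\subseteq X$ of size at most $k$ that is not good. There are at most $\mu$ possibilities for $Y$. By (G2) and (2), the states containing $Y^0$ lie in $E_0$ and in at most $r$ sets $E_j$, which are determined by $Y$. Apply (3) with $D'=Y^0$. The part of $D$ that comes from $E_0$ has only atoms of value $0$, so it chooses one element in each block of $I_0$. This case thus gives at most $\mu\cdot\mu^r\cdot q^{Mw}\le\mu^{M+r+1}$ patterns.

*Case 3: $D=X^0$ and $X$ is good.* By (2) and its analogue for $E_0$, a good set gives an absent pattern exactly when it meets every block. So $X$ is a solution. Conversely, the proper subsets of a solution are good, and by (G1) they miss a block. Every solution therefore gives a member of $\mathrm{Min}(E)$. □

**Proof of Lemma 2 (From formulas to test systems).** We may assume that $n$ is large and that no clause is empty. Put
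$$\tau=\lceil(\log_2n)^2\rceil,\quad w=\tau,\quad M=\tau^2,\quad r=k\tau,\quad b=d\tau^3,\quad \beta=\lceil n/b\rceil,\quad q=2^\beta .$$
Choose a prime $p=O(n)$ larger than $\kappa n$ and $dM$. Let $J=\{1,\dots,(d-1)M\}\subseteq\mathbb F_p$, so that $|J|>r$.

*Blocks and scopes.* Split the variables of the formula into $b$ groups of size at most $\beta$, and let $V_i$ be the set of assignments of the $i$-th group. The scope of a clause is the set of blocks whose groups contain its variables. For each scope $\sigma$ that occurs, arrange its $m_\sigma$ clauses in a table with $\tau$ rows and $\lceil m_\sigma/\tau\rceil$ columns, repeating clauses to fill the table.

*Labels.* Attach to each $v\in V_i$ the following polynomials over $\mathbb F_p$, all of degree less than $\tau$.

- Cut the bits of $v$ into $\lceil\beta/\tau\rceil$ strings of length at most $\tau$, and read each string as the coefficients of a polynomial. These polynomials determine $v$ within its block.
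- For each scope $\sigma$ containing $V_i$ and each column $y$ of its table, define $f_{v,\sigma,y}$ by interpolation. At $\rho\in\{1,\dots,\tau\}$, its value is $0$ if $v$ makes some literal of the clause in cell $(\rho,y)$ true, and $1$ otherwise.

The label $h_j(v)$ is the list of the values of all these polynomials at $j$.

*Accepted tuples.* Let $\mathbf v$ be a choice of one element in each block of $\sigma$, and put
$$F_{\sigma,\mathbf v}=\sum_y\ \prod_{v\in\mathbf v}f_{v,\sigma,y}.$$
This polynomial has degree less than $r$. Its value at $\rho\in\{1,\dots,\tau\}$ is the number of cells of row $\rho$ whose clause is falsified by $\mathbf v$, and this number is less than $p$. So $\mathbf v$ satisfies all clauses of scope $\sigma$ if and only if $F_{\sigma,\mathbf v}$ vanishes on $\{1,\dots,\tau\}$.

The list has one test system for each family $(G_\sigma)$ of polynomials of degree less than $r$ that vanish on $\{1,\dots,\tau\}$. The value $F_{\sigma,\mathbf v}(j)$ is determined by the $j$-labels of $\mathbf v$. Test $j$ accepts these labels when $F_{\sigma,\mathbf v}(j)=G_\sigma(j)$.

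*Conditions (G1) and (G2).* Two distinct elements of a block have equal labels for fewer than $\tau$ tests. This proves (G1), and also (G2) for sets with two elements in one block. Any other set that is not good contains some $\mathbf v$ with $F_{\sigma,\mathbf v}\ne G_\sigma$, and so passes fewer than $r$ tests.

*Solutions.* Since $|J|>r$, a solution has $F_{\sigma,\mathbf v}=G_\sigma$ on every scope. It is therefore a satisfying assignment. Conversely, a satisfying assignment is a solution of the system whose $G_\sigma$ are its own polynomials $F_{\sigma,\mathbf v}$.

*Sizes.* There are at most $b^k$ scopes, hence at most $p^{rb^k}=2^{o(n)}$ systems. Also $|V|\le bq=2^{o(n)}$. One label per block amounts to at most
$$b\lceil\beta/\tau\rceil+k\sum_\sigma\lceil m_\sigma/\tau\rceil=O(n/\tau+b^k)$$
elements of $\mathbb F_p$, that is, $O(n/\log n)$ bits.

The state $e_{j,X}$ is determined by its *description*: the test $j$ and, for each block, either the label of $X$ in that block or a blank. To construct $E_j$, enumerate all candidate descriptions. Keep those whose labels occur in their blocks, are accepted on every scope without a blank, and leave a block of $I_j$ blank. This takes time $2^{o(n)}$.

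Finally, $(d|V|+1)^k\le q^{2k}\le q^w$ for large $n$. Therefore
$$\log_2Q_0\le1+(M+r+1)(1+w\beta)=(1+o(1))Mw\beta=(1+o(1))\,n/d.\qquad\square$$

The remaining proofs use the sparsification lemma.

**Fact 2** [8]. *For all $k$ and $\eta>0$ there is $\kappa$ such that every $k$-CNF formula on $n$ variables can be rewritten, in time $2^{\eta n}n^{O(1)}$, as a disjunction of at most $2^{\eta n}$ $k$-CNF formulas on the same variables, each with at most $\kappa n$ clauses.*

**Proof of Theorem 3 (The exponent is the domain size).** A nonempty set $E$ of states over $V$ gives two learning instances.

(a) The features are $V$, the only target is a Boolean variable $y$, and $T=\{(e,\{y^0\})\mid e\in E\}$. This set is deterministic. The optimal rules are $y^0\leftarrow\emptyset$ and the rules $y^1\leftarrow D$ with $D\in\mathrm{Min}(E)$. Also $C_{\mathcal O}(T)=\mathrm{Min}(E)\cup\{\{y^1\}\}$. In all three tasks, $Q\le2|\mathrm{Min}(E)|+2$ and the output displays $\mathrm{Min}(E)$.

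(b) There is one Boolean feature, the targets are $V$, and $T=\mathcal S^{\mathcal F}\times E$. This set is total. There are at most $d|V|$ optimal rules, and $C_{\mathcal O}(T)=\mathrm{Min}(E)$. A member of $\mathrm{Min}(E)$ with at least two atoms uses only atoms that occur in $E$, so it is useful. In tasks **S** and **U**, $Q\le|\mathrm{Min}(E)|+d|V|$ and the output displays all such members.

Suppose that some algorithm runs in time $L^{O(1)}Q^{d-\varepsilon}$ in one of the cases of the theorem, where we may assume $\varepsilon<1$. Given a $k$-CNF formula with at most $\kappa n$ clauses, apply Lemma 2 and form the corresponding instance, (a) or (b), for each system. Each instance has $L=2^{o(n)}$.

If a system has no solution, Lemma 1 gives $|\mathrm{Min}(E)|\le Q_0$. The algorithm then halts within a known bound of $2^{(1-\varepsilon/d+o(1))n}$ steps. Run it on each instance for that many steps. Answer "satisfiable" if some run does not halt, or if some output displays $X^0$ for a solution $X$. By Lemmas 1 and 2, this decides the formula in time $2^{(1-\varepsilon/d+o(1))n}$.

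Fact 2 with $\eta=\varepsilon/(2d)$ now solves $k$-SAT in time $O(2^{(1-\varepsilon/(3d))n})$ for every $k$. This contradicts SETH. □

**Proof of Corollary 1 (Prime implicants).** For $d=2$, the function with false points $E$ has $\mathrm{Min}(E)$ as its set of prime implicants. The prefix tree of $E$ gives a decision tree for it with $O(m|E|)$ nodes. Applying the supposed algorithm to each nonempty $Neg_a$ would solve task **R** within a bound excluded by Theorem 3. □

**Fact 3** ([11], in the form quoted in [5, Section 1.2]). *From a 3-CNF formula on $n$ variables, one can construct in time $2^{O(n^{2/3}(\log n)^{1/3})}$ hypergraphs $\mathcal H$ and $\mathcal L\subseteq\mathrm{Tr}(\mathcal H)$ such that the formula is satisfiable if and only if $\mathcal L\ne\mathrm{Tr}(\mathcal H)$.*

**Proof of Theorem 4 (Lower bounds under ETH).** Let $\gamma$ be the constant of ETH.

*Point 1.* Follow the proof of Theorem 3 with $k=3$. Systems without a solution give $N\le2^{(1+o(1))n/d}$. An algorithm with time $O(N^{\delta d})$ would thus solve 3-SAT in time $2^{(\eta+\delta+o(1))n}$. Take $\eta=\delta=\gamma/3$.

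*Point 2.* Let $\mathcal H=\{H_1,\dots,H_h\}$ and $\mathcal L$ be given by Fact 3; the case $h=0$ is trivial. Regard the vertices as variables with domain $\{0,\dots,h\}$. Let the $i$-th state of $E$ have value $i$ on $H_i$ and $0$ elsewhere. Then $X^0\in\mathrm{Min}(E)$ if and only if $X\in\mathrm{Tr}(\mathcal H)$. A nonzero atom lies in at most one state, so every other member of $\mathrm{Min}(E)$ has at most two atoms.

Form instance (a). If the formula is unsatisfiable, then $N\le2^{O(n^{2/3}(\log n)^{1/3})}$, and an algorithm with time $N^{o(\lambda(N))}$ halts within $2^{o(n)}$ steps. Run it for $2^{\gamma n/2}$ steps. Answer "satisfiable" if it does not halt, or if it displays a transversal outside $\mathcal L$. This is correct for large $n$ and contradicts ETH.

*Point 3.* Take a system from Lemma 2 with $k=3$. Here $d$ is an arbitrarily large constant that only serves as a parameter of the construction. Index the states of $E_0$ by their blocks and the states of each $E_j$ by their descriptions. The former have *class* $0$ and the latter have class $c(j)$. Write $Z(e)=\{v\mid v^0\in e\}$.

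Give each indexed state an *address* of $\ell=o(n)$ bits, beginning with $0$. For $E_0$, the address encodes the block. For $E_j$, it has a field for $j$ and one field per block. The field of a block holds a nonzero code of the label, or zeros for a blank.

The features are $d$ groups of $\ell$ Boolean variables, one group per class. Let $s_e$ be the feature state that has the address of $e$ in the group of its class and ones in all other groups. These states are distinct, and none is all-zero. The targets are Boolean variables $V\cup\{y,z\}$. Define a total set $T$ as follows.

- The state $s_e$ has one successor, with value $0$ exactly on $Z(e)\cup\{y,z\}$.
- The all-zero state has three successors, with value $0$ on $V$ and $(y,z)\neq(0,0)$.
- Every other state has the all-one state as its only successor.

The only pair $(s,s')\notin T$ with $s'\subseteq K(s)$ is the pair of all-zero states. Hence $U(T)$ consists of the members of $\mathrm{Min}(\hat T)$ that use only the value $0$. Because of the transitions from the all-zero state, each of them contains $y^0$ and $z^0$. It therefore has the form
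$$B\cup\{y^0,z^0\}\cup X^0,$$
where $B$ is a set of feature atoms of value $0$, and $X\subseteq V$ is minimal among the sets contained in no $Z(e)$ with $B\subseteq s_e$.

For $B=\emptyset$, such a pattern is in $U(T)$ exactly when $X^0\in\mathrm{Min}(E)$. In particular, all solutions are displayed.

For $B\ne\emptyset$, the states $e$ with $B\subseteq s_e$ lie in at most one class. We claim that there are at most $\mu^M$ sets $X$.

- If there is no such state, then $X=\emptyset$.
- If the class is $0$, then $X$ chooses one element from each block in a fixed subset of $I_0$. This gives at most $q^{Mw}\le\mu^M$ sets.
- Otherwise, consider one of the $M$ tests $j$ of the class. The condition $B\subseteq s_e$ either excludes all of $E_j$, or forbids certain labels in each block while always allowing the blank. In the latter case, a set is contained in a remaining $Z(e)$ of this test if and only if it passes test $j$, misses a block of $I_j$, and has no forbidden label. A minimal set that violates this has at most $k$ elements or chooses one element from each block of $I_j$. There are thus at most $\mu$ minimal sets per test. As in (3), $X$ is a union of one such set per test, which proves the claim.

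It follows that $|U(T)|\le|\mathrm{Min}(E)|+2^{d\ell}\mu^M$. Moreover $|P_{\mathcal O}(T)|\le2(|V|+2)3^{d\ell}=2^{o(n)}$, and $T$ can be constructed in time $2^{o(n)}$. A system without a solution therefore gives $N\le2^{(1+o(1))n/d}$.

Suppose that task **U** could be solved in time $O(N^\alpha)$ on Boolean total inputs. Time-limited runs as in Theorem 3, together with Fact 2, would solve 3-SAT in time $2^{(\eta+\alpha/d+o(1))n}$. Taking $\eta=\gamma/3$ and $d>3\alpha/\gamma$ contradicts ETH. □
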